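\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\WW}{\mathbb W}
\newcommand{\one}{\mathbf 1}
\newcommand{\sB}{\mathcal B}
\newcommand{\sE}{\mathcal E}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\sK}{\mathcal K}
\newcommand{\sL}{\mathcal L}
\newcommand{\sO}{\mathcal O}
\newcommand{\sP}{\mathcal P}
\newcommand{\sS}{\mathcal S}
\newcommand{\sU}{\mathcal U}
\newcommand{\sY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{Periodic and chaotic equilibria of a scale-invariant\\ stopping game on a spider}
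\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stopping game of Hobson and Liu for a spider Brownian motion is invariant under Brownian scaling, and its known equilibria have square-root boundaries. We show that subgame-perfect Nash equilibria (SPNE) can break this symmetry, even with linear payoffs and pure threshold strategies.

We first treat the symmetric two-player game. For every loss coefficient $\theta\in(1,7/3)$ there are arbitrarily small stopping penalties for which the game has exactly one square-root SPNE, and also an SPNE whose scaled boundaries oscillate periodically in $\log(1+t)$. We then allow many players. Given a hyperbolic set of a finite-dimensional flow and a tolerance, we construct an open set of games, with a sufficiently large number of players, which have no square-root SPNE. In each of them, every trajectory in the hyperbolic set is traced, to within the tolerance and up to a time change, by small oscillations of the boundaries of some SPNE.
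\end{abstract}

\section{Introduction}

This paper asks whether the equilibria of a scale-invariant stopping game must be scale invariant. The game is that of Hobson and Liu \cite{HL}. A spider Brownian motion moves on $N$ rays, and each ray belongs to a player who may stop the process there. If Player $k$ stops at time $t$ at distance $z\sqrt{1+t}$ from the vertex, then she receives $(z-\alpha_k)/\sqrt{1+t}$, and each other player loses a multiple of $z/\sqrt{1+t}$.

The underlying one-player problem is solved by a square-root boundary $b\sqrt{1+t}$; see Shepp \cite{Sh} and Ekstr\"om and Wanntorp \cite{EW}. This is to be expected, since the value function is unique and so shares every symmetry of the problem. Hobson and Liu accordingly look for subgame-perfect Nash equilibria (SPNE) with square-root boundaries. In a game, however, the same reasoning shows only that the \emph{set} of equilibria is invariant. If boundaries are written as $b_k(s)\sqrt{1+t}$ with $s=\frac12\log(1+t)$, then scaling acts by translation in $s$. The square-root equilibria are the fixed points of this flow, and our question is what else the flow can do.

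Our first result concerns the symmetric two-player game for Brownian motion, with penalty $\alpha$ and loss coefficient $\theta$. For $\theta\le1$, Hobson and Liu prove that there is a unique symmetric square-root equilibrium. We show that for every $\theta\in(1,7/3)$ there are arbitrarily small $\alpha$ for which the square-root SPNE is unique, but there is also a symmetric SPNE with $b$ periodic and non-constant (Theorem~\ref{thm:two}). The mechanism is negative feedback with a lag. A player who expects her opponent's threshold to rise lowers her own, and she does so in advance, because the process needs time to cross from one boundary to the other.

Our main result, Theorem~\ref{thm:main}, is for many players. It says that the scaling flow can imitate any given hyperbolic dynamics, and can do so throughout an open set of games which have \emph{no} square-root SPNE. In these games threshold equilibria exist, and all of them break the symmetry. For example, there is a game in which every binary sequence is spelt out by the threshold of Player 1 in some equilibrium. The number of players depends on the dynamics and on the accuracy required, and the oscillations that we construct are small.

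Non-zero-sum stopping games for diffusions go back to Bensoussan and Friedman \cite{BF}. Hamad\`ene and Zhang \cite{HZ} prove existence of Nash equilibria for general payoff processes under order conditions. For recent progress on approximate equilibria with many players in discrete time, see Simon et al.\ \cite{SST}. Work on the structure of equilibria in time-homogeneous diffusion games has concentrated on stationary strategies. De Angelis et al.\ \cite{DFM} and Martyr and Moriarty \cite{MM} give conditions for existence and uniqueness of equilibria with constant thresholds, and Christensen and Oli\'u \cite{CO} construct stationary randomised equilibria of multi-player preemption games.

Cycles and chaos are known in other kinds of game. The closest precedent for our non-existence statement is the discrete-time example of Flesch et al.\ \cite{FTV}, an undiscounted three-player game which has cyclic randomised equilibria and no stationary one. Oscillating equilibria of mean-field games were found by Cirant \cite{Ci} and by H\"ofer and Soner \cite{HS}, among others. Boldrin and Montrucchio \cite{BM} and Dana and Montrucchio \cite{DM} show that a controlled state can have arbitrary smooth dynamics under stationary optimal or equilibrium policies, if the payoff functions are chosen suitably. In our setting the state is uncontrolled, the payoffs are linear, and it is the strategies themselves that move. We know of no earlier construction of periodic or chaotic equilibrium free boundaries in a time-homogeneous stopping game for a diffusion.

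The proof of the main theorem follows the method of realisation of vector fields, due to Pol\'a\v cik \cite{Po}. In particular we use an idea from the work of Vakulenko (see \cite{Va}): a large system with a fixed nonlinearity and an adjustable linear part can imitate a given vector field on a slow manifold. What has to be shown here is that the equilibrium conditions of the game reduce to such a system, and that all its rest points can be placed where they fail to be equilibria.

Section 2 solves the stopping problem of one player against time-dependent data and proves the two-player result. Section 3 treats the $N$-player game.

\section{The two-player game with a Brownian motion}

\subsection{Game formulation}

Let $X$ be a Brownian motion and let $\alpha,\theta>0$. Put $s=\frac12\log(1+t)$ and $Z_s=X_t/\sqrt{1+t}$, so that $Z$ is an Ornstein--Uhlenbeck process with generator $\partial_z^2-z\partial_z$. Player 1 may stop when $Z>0$ and Player 2 when $Z<0$. (Our theorems are unaffected if stopping at zero is also allowed.) If the game is stopped at time $s$, then the stopper receives $e^{-s}(|Z_s|-\alpha)$ and the opponent receives $-e^{-s}\theta|Z_s|$. If nobody stops, both receive zero. This is the game of \cite[Section 2.5]{HL}. We write expected payoffs as $e^{-s}v(s,z)$ and call $v$ the scaled payoff. The relevant operator is
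\[ \sL=\partial_s+\partial_z^2-z\partial_z-1,\qquad\text{for which}\qquad \sL(z-\alpha)=\alpha-2z. \]

\begin{definition}
The \emph{threshold strategy} $b_i(\cdot)$ stops the first time that the process is on Player $i$'s half-line with $|Z_s|\ge b_i(s)$. It is of \emph{square-root form} if $b_i$ is a constant in $[0,\infty]$. A profile of threshold strategies is an \emph{SPNE} if, from every initial time and state, each player's strategy is optimal among all her stopping times.
\end{definition}

We construct thresholds for all $s\in\RR$, so that their translates are equilibria too.

As in \cite{HL}, let $\phi(z)=e^{z^2/2}$ and $\psi(z)=\phi(z)\int_0^ze^{-u^2/2}du$. These solve $\sL f=0$, and $\phi'=z\phi$, $\psi'=z\psi+1$. Let $h_\alpha(z)=1-z(z-\alpha)$, which has positive root $\hat b(\alpha)>\alpha$. The function $A\phi+B\psi$ is tangent to $z-\alpha$ at $b$ if and only if $B=h_\alpha(b)$ and $A=a_\alpha(b)$, where
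\begin{equation}\label{eq:a}
a_\alpha(b)=\frac{b-\alpha-h_\alpha(b)\psi(b)}{\phi(b)}=-\alpha+\int_0^b(2z-\alpha)\frac{\psi(z)}{\phi(z)}\,dz .
\end{equation}
On $(\alpha/2,\infty)$ we have $a_\alpha'>0$ and $a_\alpha''>0$, and $a_\alpha^{-1}$ denotes the inverse of this branch. Put $\ell(\alpha)=a_\alpha^{-1}(-\alpha)$. Since $\psi/\phi$ is increasing and is asymptotic to $z$ at zero,
\begin{equation}\label{eq:ell}
\alpha/2<\ell(\alpha)<\alpha,\qquad \ell(\alpha)/\alpha\to3/4\quad(\alpha\downarrow0).
\end{equation}

Let $C_b$ be the space of bounded continuous functions on $\RR$, and let $C^r$ be the H\"older spaces on $\RR$. Let $\sH^r$ be the parabolic H\"older space on a strip $\RR\times[z_0,z_1]$, of order $r$ in $z$ and $r/2$ in $s$. All norms are uniform in time. We use the following standard consequence of the maximum principle and the Schauder theory \cite[Chapter IV, \S\S5, 10]{LSU}.
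\begin{itemize}
\item[(S)] Let $c(z)$ be smooth, and choose Dirichlet or Neumann data on each side of the strip. The map sending $v\in\sH^{5/2}$ to $v_s+v_{zz}+cv_z-v\in\sH^{1/2}$ and its boundary data is an isomorphism. Here Dirichlet data lie in $C^{5/4}$ and Neumann data in $C^{3/4}$.
\end{itemize}

Call a map between sets of bounded continuous paths \emph{tame} if it commutes with time translations and, on bounded sets, is continuous for locally uniform convergence. A tame map sends constant paths to constant paths, which we identify with their values. We need three simple facts.
\begin{itemize}
\item[(T1)] A limit of tame maps, uniform on bounded sets, is tame. In particular, the derivative of a smooth tame map at a constant path is tame.
\item[(T2)] By the Riesz theorem, a tame bounded linear operator on $C_b$ is a convolution with a finite measure. It is therefore determined by its \emph{multiplier}, the factor by which it multiplies $e^{-\lambda s}$ for $\lambda\in\ii\RR$.
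\item[(T3)] Suppose $\Phi$ is tame and $\xi_\eps(s)=Y_\eps(\eps s)+o(1)$ uniformly as $\eps\to0$, where the $Y_\eps$ are uniformly bounded and uniformly Lipschitz. Then $\Phi(\xi_\eps)(s)$ differs by $o(1)$, uniformly in $s$, from the value of $\Phi$ at the constant $Y_\eps(\eps s)$. Indeed, any sequence of translates of the $\xi_\eps$ with $\eps\to0$ has a subsequence converging locally uniformly to a constant.
\end{itemize}

\subsection{The optimal stopping problem for Player 1}

We start with the conditions that a square-root equilibrium has to satisfy.

\begin{lemma}\label{lem:nec}
Suppose that the constants $(b_1,b_2)$ form an SPNE, and let $A_1$ be Player 1's scaled payoff at zero. Then $A_1=a_\alpha(b_1)\ge-\alpha$, $\ell(\alpha)\le b_1\le\hat b(\alpha)$, and
\[ H_\alpha(b_1,b_2):=\theta b_2+a_\alpha(b_1)\phi(b_2)-h_\alpha(b_1)\psi(b_2)=0 . \]
\end{lemma}

\begin{proof}
If $b_1=\infty$, then Player 1's payoff is non-positive, and she gains by stopping at any $z>\alpha$. If $b_1<\alpha/2$, then from $z\in(b_1,\alpha/2)$ she gains by waiting for the exit from a small interval, since $\sL(z-\alpha)>0$ there. So $b_1\in[\alpha/2,\infty)$, and likewise for $b_2$.

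Starting from $z\in(0,b_1)$, let her use a threshold $b>z$ until the first visit to zero, and $b_1$ afterwards. She receives $A_1\phi(z)+B(b)\psi(z)$, where $B(b)=(b-\alpha-A_1\phi(b))/\psi(b)$. Since $B'=(h_\alpha-B)/\psi$, optimality gives $B(b_1)=h_\alpha(b_1)$, and hence $A_1=a_\alpha(b_1)$. Her payoff dominates $z-\alpha$, and letting $z\downarrow0$ gives $A_1\ge-\alpha$, that is, $b_1\ge\ell(\alpha)$. Value matching at $-b_2$ gives $H_\alpha(b_1,b_2)=0$. Finally, if $b_1>\hat b(\alpha)$, then $h_\alpha(b_1)<0<a_\alpha(b_1)$, and so $H_\alpha(b_1,b_2)>0$.
\end{proof}

The lag in the game is described by one probability kernel. Let $\phi_\lambda,\psi_\lambda$ solve $f''-zf'-f=\lambda f$, with the same initial data at zero as $\phi,\psi$. Their Wronskian is $\phi$. For $b>0$ set
\[ k_b(\lambda)=\frac{\phi(b)\psi(b)}{\phi_\lambda(b)\psi_\lambda(b)} . \]

\begin{lemma}\label{lem:k}
We have $k_b(\lambda)=\prod_{n\ge1}(1+\lambda/\lambda_n)^{-1}$, where
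$\frac12\le\lambda_n-\left(\frac{n\pi}{2b}\right)^2\le\frac12+\frac{b^2}4$.
\end{lemma}

\begin{proof}
Up to a constant factor, $\phi_\lambda(b)\psi_\lambda(b)$ is the characteristic function of the Dirichlet problem on $(-b,b)$. It is entire of order $\frac12$, and its zeros are simple. The substitution $f=e^{z^2/4}g$ shows that the zeros are $-\lambda_n$, where the $\lambda_n$ are the Dirichlet eigenvalues of $-\partial_z^2+\frac12+\frac{z^2}4$. Apply Hadamard's factorisation theorem and the min-max principle.
\end{proof}

Thus $k_b$ is the multiplier of the operator $\sK_bf(s)=\EE[f(s+T)]$, where $T$ is a sum of independent exponential variables with rates $\lambda_n$. The modulus $|k_b(\ii\omega)|$ is strictly decreasing in $\omega\ge0$ and decays faster than any power.

While the process is on her own half-line, the rest of the game matters to Player 1 only through her payoff $A(s)$ on returning to zero. The next result gives her boundary in terms of $A$.

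\begin{prop}\label{prop:ray}
Let $\bar\alpha>0$, $\bar b>\bar\alpha/2$ and $\bar A=a_{\bar\alpha}(\bar b)$. There is a smooth map $(A,\alpha)\mapsto b=\sB(A,\alpha)$ from a neighbourhood of $(\bar A,\bar\alpha)$ in $C_b\times\RR$ into $C^{5/4}$, tame in $A$, with the following properties.
\begin{enumerate}
\item[(i)] We have $\inf b>\alpha/2$, and $b=a_\alpha^{-1}(A)$ if $A$ is constant.
\item[(ii)] The bounded solution of $\sL v=0$ on $\{0<z<b(s)\}$ with $v(s,0)=A(s)$ and $v(s,b(s))=b(s)-\alpha$ satisfies $v_z(s,b(s))=1$.
\item[(iii)] If $A\ge-\alpha$, then $v\ge z-\alpha$ on this region.
\item[(iv)] The derivative of $\sB$ in $A$ at $(\bar A,\bar\alpha)$ has multiplier $\phi(\bar b)/\{(2\bar b-\bar\alpha)\psi_\lambda(\bar b)\}$.
\end{enumerate}
\end{prop}

\begin{proof}
We seek $w=v-z+\alpha$ with $\sL w=2z-\alpha$, $w(s,0)=A(s)+\alpha$, and $w=w_z=0$ at $z=b(s)$. To avoid a loss of derivatives, we remove the rough data at zero and differentiate in $z$.

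Let $E$ be the bounded solution of $\sL E=0$ on $\{z>0\}$ with $E(s,0)=A(s)-\bar A$. It is linear in $A-\bar A$. By interior estimates, each derivative of $E$ is bounded by a multiple of $\|A-\bar A\|_\infty$ when $z$ is restricted to a compact subset of $(0,\infty)$. Consider the following problem for $(g,b)$:
\begin{equation}\label{eq:g}
\begin{gathered}
(\sL-1)g=2\quad\text{on }0<z<b(s),\qquad g_z(s,0)=\bar A,\\
g+E_z=0\quad\text{and}\quad g_z+E_{zz}=2b-\alpha\quad\text{at }z=b(s).
\end{gathered}
\end{equation}
Write $g(s,z)=G(s,z\bar b/b(s))$. Then \eqref{eq:g} is a smooth equation for $(G,b)\in\sH^{5/2}\times C^{5/4}$, with parameters $(A,\alpha)$ and with values in $\sH^{1/2}\times C^{3/4}\times C^{5/4}\times C^{3/4}$. At $(\bar A,\bar\alpha)$ it is solved by $(\bar g,\bar b)$, where $\bar g=\bar w'$ and $\bar w=\bar A\phi+h_{\bar\alpha}(\bar b)\psi-z+\bar\alpha$. With $\sigma=2\bar b-\bar\alpha>0$, we have $\bar g'(\bar b)=\sigma$ and $\bar g''(\bar b)=2+\bar b\sigma$.

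For a variation $(\dot G,\beta)$, put $u=\dot G-z\bar g'(z)\beta/\bar b$; this substitution is standard for free boundaries \cite{BHL}. The linearisation of \eqref{eq:g} is
\[ (u,\beta)\mapsto\big((\sL-1)u,\ u_z(\cdot,0),\ u(\cdot,\bar b)+\sigma\beta,\ u_z(\cdot,\bar b)+\bar b\sigma\beta\big). \]
The third component determines $\beta$ from $u$. Eliminating $\beta$ leaves $u_z-\bar bu$ prescribed at $\bar b$. For $u/\phi$ this is the Neumann problem for $\partial_s+\partial_z^2+z\partial_z-1$, so the linearisation is an isomorphism by (S). The implicit function theorem gives a solution $(G,b)$ which is smooth in $(A,\alpha)$ and unique in a small closed ball. Uniqueness gives (i) and invariance under translations. If $A_n\to A$ locally uniformly, then by the Arzel\`a--Ascoli theorem the solutions have local limit points in the same ball, and these solve \eqref{eq:g} for $A$. So uniqueness also gives tameness.

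Define $w(s,z)=E(s,z)-E(s,b(s))-\int_z^{b(s)}g(s,y)\,dy$. At $z=b(s)$ we have $w=w_z=0$, hence $w_s=0$ and $\sL w=2b-\alpha$. Also $\partial_z\sL w=(\sL-1)w_z=2$, so $\sL w=2z-\alpha$ throughout. Evaluating $\sL(w-E)$ at zero shows that $f(s)=(w-E)(s,0)-\bar A-\alpha$ solves $f'=f$. As $f$ is bounded, it vanishes. Thus $w(s,0)=A(s)+\alpha$, which proves (ii).

For (iii), note that $\phi\,(\bar w/\phi)'=-\int_z^{\bar b}(2y-\bar\alpha)dy<0$ on $[\bar\alpha/2,\bar b)$, so $\bar w>0$ there. Moreover $\bar w''(\bar b)>0$. Away from zero, $w(s,\cdot)$ is $C^2$-close to $\bar w$, uniformly in $s$, and $w=w_z=0$ at $b(s)$. Hence $w\ge0$ for $\alpha/2\le z\le b(s)$, provided that the neighbourhood is small. On $0<z<\alpha/2$ we have $\sL w\le0$, so the maximum principle gives $w\ge0$ there when $A+\alpha\ge0$.

For (iv), the variation $\dot w$ caused by a variation $e^{-\lambda s}$ of $A$ solves $\sL\dot w=0$, with $\dot w=0$ and $\dot w_z+\sigma\beta=0$ at $\bar b$. Hence $\dot w=e^{-\lambda s}\{\phi_\lambda-\phi_\lambda(\bar b)\psi_\lambda/\psi_\lambda(\bar b)\}$, and $\dot w_z(s,\bar b)=-e^{-\lambda s}\phi(\bar b)/\psi_\lambda(\bar b)$.
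\end{proof}

Suppose now that both players use $b=\sB(A,\alpha)$. Player 1's scaled payoff is the bounded solution of
\begin{equation}\label{eq:dir}
\sL v=0\quad\text{on }|z|<b(s),\qquad v(s,b(s))=b(s)-\alpha,\qquad v(s,-b(s))=-\theta b(s).
\end{equation}
Define $\Psi(A,\alpha)=v(\cdot,0)$. After the change of variable $z\mapsto z\bar b/b(s)$, the operator in \eqref{eq:dir} depends smoothly on $b\in C^{5/4}$, and by (S) it is invertible for $b$ near $\bar b$. So $\Psi$ is smooth with values in $C^{5/4}$. It is tame in $A$ by the compactness argument used above.

\begin{theorem}[Verification theorem]\label{thm:ver}
If $A=\Psi(A,\alpha)$ and $A\ge-\alpha$, then the profile in which both players use $b=\sB(A,\alpha)$ is an SPNE.
\end{theorem}

\begin{proof}
Since $v(\cdot,0)=A$, the solution of \eqref{eq:dir} agrees on $z\ge0$ with the function in Proposition~\ref{prop:ray}. Extend it by $z-\alpha$ for $z>b(s)$. Then $v\ge z-\alpha$ for $z\ge0$, the derivative $v_z$ is continuous across $b$, and $\sL v=(\alpha-2z)\mathbb I_{\{z>b(s)\}}\le0$ off this curve. By the change-of-variable formula of Peskir \cite{Pe}, the process $e^{-s}v(s,Z_s)$, stopped when Player 2 stops, is a local supermartingale. It is bounded below, and Player 2 stops in finite time because $b$ is bounded. Hence no stopping time gives Player 1 more than $v$. Her threshold strategy gives exactly $v$. The same applies to Player 2 by symmetry.
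\end{proof}

\subsection{Existence of periodic equilibria in the symmetric game}

\begin{theorem}\label{thm:two}
Let $1<\theta<7/3$. There are arbitrarily small $\alpha>0$ for which the game has exactly one square-root SPNE, and also has an SPNE in which both players use the same non-constant, periodic, continuously differentiable threshold $b(s)$.
\end{theorem}

\begin{proof}
\emph{Step 1: square-root equilibria.} If $0\le y\le x\le1$, then $h_0(x)\psi(y)\le(1-y^2)y\phi(y)\le y$. Hence $H_0(x,y)\ge(\theta-1)y+a_0(x)\phi(y)$, which is positive unless $x=y=0$. By Lemma~\ref{lem:nec} for both players and compactness, all square-root SPNE tend to $(0,0)$ as $\alpha\to0$. As $(x,y,\alpha)\to0$, we have $\partial_xH_\alpha\to0$ and $\partial_yH_\alpha\to\theta-1$. So $(x,y)\mapsto(H_\alpha(x,y),H_\alpha(y,x))$ is injective on a fixed small square, and for small $\alpha$ there is at most one square-root SPNE.

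The equation $H_\alpha(b,b)=0$ is equivalent to
\[ \alpha=\alpha(b):=\frac{(1+\theta)b-2(1-b^2)\psi(b)}{1+2b\psi(b)}=(\theta-1)b+O(b^3). \]
Since $0<\theta-1<4/3$, it follows from \eqref{eq:ell} that $b>\ell(\alpha(b))$ for small $b>0$. The constant $A(b)=a_{\alpha(b)}(b)$ then satisfies $A(b)>-\alpha(b)$ and is a fixed point of $\Psi(\cdot,\alpha(b))$. By Theorem~\ref{thm:ver} it gives a square-root SPNE.

\emph{Step 2: linearisation.} At this equilibrium, $v'(b)=1$ and $v'(-b)=\theta b^2+h_\alpha(b)$. A variation $\beta$ of the threshold therefore causes a variation of $v$ with boundary values $0$ at $b$ and $-\{\theta(1-b^2)-h_\alpha(b)\}\beta$ at $-b$. If $\beta=e^{-\lambda s}$, its value at zero is the average of these two values divided by $\phi_\lambda(b)$. With Proposition~\ref{prop:ray}(iv), this shows that the derivative of $\Psi$ in $A$ is $-\kappa(b)\sK_b$, where
\[ \kappa(b)=\frac{\theta(1-b^2)-h_{\alpha(b)}(b)}{2(2b-\alpha(b))\psi(b)}\sim\frac{\theta-1}{2(3-\theta)b^2}\qquad(b\downarrow0). \]

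\emph{Step 3: a bifurcation point.} The phase $\chi=\sum_n\arctan(\omega/\lambda_n)$ increases from $0$ to $\infty$ with $\omega$, and has positive derivative. Let $\omega(b,\chi)$ be its inverse. Then
\[ \kappa(b)k_b(\ii\omega(b,\chi))=M(b,\chi)e^{-\ii\chi}, \]
where $M$ is positive and real analytic for small $b>0$. If $\omega\ge\lambda_n$, then $\chi\ge n\pi/4$. So for fixed $\chi$ we have $\omega=O(b^{-2})$, and by Lemma~\ref{lem:k} the modulus $|k_b(\ii\omega)|$ stays away from zero. Thus $M\to\infty$ as $b\to0$. For fixed $b$, we have $M\to0$ as $\chi\to\infty$.

Given a small $b'$, choose an odd multiple $\chi_0$ of $\pi$ with $M(b',\chi_0)<1$. Then $M(\cdot,\chi_0)-1$ has an isolated zero $b_0\in(0,b')$ at which it changes sign.

\emph{Step 4: Hopf bifurcation.} We use the maps $\sB$ and $\Psi$ based at $(b_0,\alpha(b_0))$. For $(b,\chi)$ near $(b_0,\chi_0)$, we seek a fixed point of $\Psi(\cdot,\alpha(b))$ of the form $A(b)+x(\omega s)$, where $\omega=\omega(b,\chi)$ and $x$ is continuous and $2\pi$-periodic. The equation takes the form $\mathcal Tx=\mathcal N(x)$. Here $\mathcal T$ multiplies $e^{-\ii nu}$ by $1+\kappa(b)k_b(\ii n\omega)$. The remainder $\mathcal N$ is continuous in $(x,b,\chi)$ by tameness, vanishes at $x=0$, and satisfies
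\[ \|\mathcal N(x)-\mathcal N(x')\|\le C(\|x\|+\|x'\|)\|x-x'\|. \]

By the rapid decay of $k_b$, the operator $\mathcal T-I$ is compact and norm-continuous in $(b,\chi)$. At $(b_0,\chi_0)$ the multipliers of $\mathcal T$ vanish only for $n=\pm1$, because $|k_b(\ii\omega)|$ is strictly monotone. So $\mathcal T$ is uniformly invertible, near this point, on the functions with no first harmonics.

Put $x=\eps\cos u+x^\perp$, where $x^\perp$ has no first harmonics. The contraction principle solves all components of the equation other than the first harmonics. It gives $x^\perp=O(\eps^2)$, continuous in $(b,\chi)$. What remains is a single complex equation
\begin{equation}\label{eq:red}
1+M(b,\chi)e^{-\ii\chi}=O(\eps),
\end{equation}
whose right-hand side is continuous in $(b,\chi)$.

Take a rectangle $|b-b_0|\le\delta$, $|\chi-\chi_0|\le\delta'$, choosing first $\delta$ and then $\delta'$ small. The real part of the left-hand side of \eqref{eq:red} has opposite strict signs on the sides $b=b_0\pm\delta$. Its imaginary part has opposite strict signs on the other two sides. By Miranda's theorem \cite{Mi}, \eqref{eq:red} has a solution for every small $\eps>0$.

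The resulting fixed point is periodic, non-constant and greater than $-\alpha(b)$, so Theorem~\ref{thm:ver} applies. Its threshold is periodic. It is not constant, since a constant threshold gives a constant value of $\Psi$. As $b'$ was arbitrarily small, so is $\alpha$.
\end{proof}

\begin{remark}
The translates of the periodic threshold give a continuum of SPNE. So uniqueness among square-root equilibria does not imply uniqueness among threshold equilibria. We have not determined the direction of the bifurcation, and do not claim that the values of $\alpha$ obtained contain an interval.
\end{remark}

\section{The $N$-player game with a spider Brownian motion}

\subsection{Game formulation}

Let $(R,\Theta)$ be a spider Brownian motion with $N$ rays, chosen with probabilities $p_k>0$, and let $Z_s=R_t/\sqrt{1+t}$. Player $k$ may stop only on ray $k$. If she stops the game at time $s$, then Player $i$ receives $e^{-s}\sG^i_k(Z_s)$, where
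\[ \sG^i_k(z)=Q^i_kz-\alpha_i\delta_{ik},\qquad Q^i_i=1,\qquad Q^i_k<0\quad(k\ne i),\qquad\alpha_i>0 . \]
These are the linear games of \cite[Section 3.4]{HL}, with each player's payoff divided by $Q^i_i$. We identify a game with its parameters $(p,Q,\alpha)$, where $i$ indexes the rows of $Q$. Threshold strategies and SPNE are defined as before.

We write $\one=(1,\dots,1)^\top$ and $J=\one\one^\top$. Let $\VV=\one^\perp$, and let $\Pi=I-J/N$ be the projection onto $\VV$. For $Y\in\RR^N$, let $Y^2$ be the vector with entries $Y_i^2$.

\subsection{The optimal stopping problem for Player $i$}

Given smooth thresholds $b_k$, Player $i$'s scaled payoff $(v^i_k)_{1\le k\le N}$ is the bounded solution of
\begin{equation}\label{eq:star}
\begin{gathered}
\sL v^i_k=0\quad\text{on }0<z<b_k(s),\qquad v^i_k(s,b_k(s))=\sG^i_k(b_k(s)),\\
v^i_1(s,0)=\dots=v^i_N(s,0),\qquad\sum_kp_k\,\partial_zv^i_k(s,0)=0 .
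\end{gathered}
\end{equation}
This follows from It\^o's formula on a graph \cite{FS}, in which the last condition removes the local time at the vertex.

\begin{lemma}\label{lem:necN}
In a square-root SPNE, Player $i$'s scaled payoff at the vertex is $A_i=a_{\alpha_i}(b_i)\ge-\alpha_i$, and for every $i$,
\begin{equation}\label{eq:nec}
\ell(\alpha_i)\le b_i\le\hat b(\alpha_i),\qquad
p_ih_{\alpha_i}(b_i)=\sum_{k\ne i}p_k\frac{a_{\alpha_i}(b_i)\phi(b_k)-Q^i_kb_k}{\psi(b_k)} .
\end{equation}
\end{lemma}

\begin{proof}
The deviations in Lemma~\ref{lem:nec} take place on the player's own ray. They show that $\ell(\alpha_i)\le b_i<\infty$ and $v^i_i=a_{\alpha_i}(b_i)\phi+h_{\alpha_i}(b_i)\psi$. The equation is then the last condition in \eqref{eq:star}. If $b_i>\hat b(\alpha_i)$, its two sides have opposite signs.
\end{proof}

Fix a base point $(\bar b,\bar\alpha)$ for Proposition~\ref{prop:ray}, the same on every ray. For $A\in C_b^N$ near $\bar A\one$ and penalties near $\bar\alpha$, put $b_k=\sB(A_k,\alpha_k)$. Let $\Psi^i(A)$ be the vertex value of the solution of \eqref{eq:star}.

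When all $b_k$ equal $\bar b$, the linear problem \eqref{eq:star} decouples. The sum $\sum_kp_kv^i_k$ has a Neumann condition at zero, and the differences $v^i_k-v^i_1$ have Dirichlet conditions. So the operator is an isomorphism by (S). Straightening each ray as before, we find that $\Psi=(\Psi^i)_i$ is smooth in $(A,p,Q,\alpha)$ with values in $(C^{5/4})^N$, and tame in $A$. For constant $A$, as in \cite{HL},
\begin{equation}\label{eq:static}
\Psi^i(A)=\frac{\sum_kp_k\sG^i_k(b_k)/\psi(b_k)}{\sum_kp_k\phi(b_k)/\psi(b_k)},\qquad b_k=a_{\alpha_k}^{-1}(A_k).
\end{equation}

\begin{theorem}[Verification theorem]\label{thm:verN}
If $A=\Psi(A)$ and $A_i\ge-\alpha_i$ for every $i$, then the thresholds $b_i=\sB(A_i,\alpha_i)$ form an SPNE.
\end{theorem}

\begin{proof}
On ray $i$, the function $v^i$ is the one in Proposition~\ref{prop:ray}. So it has smooth fit at $b_i$ and dominates $z-\alpha_i$. Extend it by $z-\alpha_i$ beyond $b_i$. As in Theorem~\ref{thm:ver}, and with no contribution from the vertex, $e^{-s}v^i$ evaluated along the process is a supermartingale until an opponent stops, and it is bounded below. So Player $i$ cannot obtain more than $v^i$, which her threshold attains.
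\end{proof}

\subsection{A critical symmetric game}

We perturb a symmetric game which is degenerate in two ways. First, the equation $A=\Psi(A)$ has $N-1$ neutral directions, and these will carry the dynamics. Second, all the constraints $A_i\ge-\alpha_i$ hold with equality, which will allow us to exclude the rest points.

For $\bar\alpha>0$, write $\ell=\ell(\bar\alpha)$, $h=h_{\bar\alpha}$ and $a=a_{\bar\alpha}$. Consider the game with $p_k=1/N$, $\alpha_k=\bar\alpha$ and $Q^i_k=-q$ for $k\ne i$, where
\begin{equation}\label{eq:q}
q=\frac1\ell\left(\bar\alpha\phi(\ell)+\frac{h(\ell)\psi(\ell)}{N-1}\right).
\end{equation}
Then $b=\ell\one$ solves \eqref{eq:nec}. We take $(\ell,\bar\alpha)$ as the base point, so that $A^*=-\bar\alpha\one$ is a fixed point of $\Psi$. Write $\sK=\sK_\ell$ and $k=k_\ell$.

\begin{prop}\label{prop:crit}
For infinitely many $N$ there is $\bar\alpha$ for which this game has the following properties.
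\begin{enumerate}
\item[(a)] $D\Psi(A^*)=(I-J)\sK$.
\item[(b)] The only solution of \eqref{eq:nec} is $\ell\one$.
\item[(c)] $1+(N-1)k(\ii\omega)\ne0$ for all real $\omega$.
\item[(d)] There are $c\ne0$ and $\nu_0\in\RR$ such that, for constant $Y\in\VV$,
\[ \Pi\Psi(A^*+\eps(\one+Y))=\eps Y+\eps^2\{c\,\Pi(Y^2)+\nu_0Y\}+O(\eps^3). \]
\end{enumerate}
\end{prop}

\begin{proof}
(a) On a ray $j\ne i$ we have $v^i_j=-\bar\alpha\phi-h(\ell)\psi/(N-1)$, whose slope at $\ell$ is $-q\ell^2-h(\ell)/(N-1)$. A variation $\beta_j$ of $b_j$ therefore causes a variation of $v^i$ with boundary value $-\{q(1-\ell^2)-h(\ell)/(N-1)\}\beta_j$ on that ray. On ray $i$ the boundary value is zero, by smooth fit. For data proportional to $e^{-\lambda s}$, the vertex value is the average of the boundary values divided by $\phi_\lambda(\ell)$. By Proposition~\ref{prop:ray}(iv),
\[ D\Psi(A^*)=\kappa(I-J)\sK,\qquad\kappa=\frac{q(1-\ell^2)-h(\ell)/(N-1)}{N(2\ell-\bar\alpha)\psi(\ell)} . \]
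As $N\to\infty$ and $\bar\alpha\to0$, \eqref{eq:ell} gives $q\to4/3$ and $N\bar\alpha^2\kappa\to32/9$. So for every large $N$ there is $\bar\alpha\in(N^{-1/2},2N^{-1/2})$ with $\kappa=1$. We fix this value.

(b) Let $\Gamma(z)=(qz-\bar\alpha\phi(z))/\psi(z)$, so that $\Gamma(\ell)=h(\ell)/(N-1)>0$. The function $qz-\bar\alpha\phi(z)-\Gamma(\ell)\psi(z)$ is concave on $[0,\infty)$ and vanishes at $\ell$. For large $N$ it is positive at $2$, and $\hat b(\bar\alpha)<2$. Hence $\Gamma\ge\Gamma(\ell)$ on $[\ell,\hat b(\bar\alpha)]$. A solution of \eqref{eq:nec} has $a(b_i)\ge-\bar\alpha$, and so
\[ h(b_i)\ge\sum_{j\ne i}\Gamma(b_j)\ge h(\ell). \]
Since $h$ is strictly decreasing on $[\ell,\infty)$, we get $b_i=\ell$.

(c) Let $\lambda_n^0=(n\pi/2\ell)^2$. For $\lambda\in\ii\RR$, the ratio $(1+\lambda/\lambda_n)/(1+\lambda/\lambda^0_n)$ differs from $1$ by at most $(\lambda_n-\lambda_n^0)/\lambda_n=O(\ell^2/n^2)$. Hence, uniformly in $\omega>0$,
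\[ \frac1{k(\ii\omega)}=(1+O(\ell^2))\,\frac{\sinh((1+\ii)x)}{(1+\ii)x},\qquad x=\ell\sqrt{2\omega}. \]
Suppose that this equals $-(N-1)$ along a sequence $N\to\infty$. Then $x\to\infty$. Comparing arguments gives $x=x_j+o(1)$ for some $x_j=5\pi/4+2\pi j$. Comparing moduli then gives $\log N=x_j-\log(2\sqrt2x_j)+o(1)$. The gaps between the numbers $x_j-\log(2\sqrt2x_j)$ tend to $2\pi$. So (c) holds for all large $N$ whose logarithm is at distance at least $1$ from these numbers. Negative $\omega$ are covered by conjugation, and $k(0)=1$.

(d) Let $S(b)=((1+q)b-\bar\alpha)/\psi(b)$, $G=S\circ a^{-1}$ and $\sE=\sum_j\phi(b_j)/\psi(b_j)$. By \eqref{eq:static}, $\Pi\Psi(A)=\Pi(G(A_i))_i/\sE$. At $A=A^*+\eps(\one+Y)$ the numerator is
\[ \eps G'Y+\eps^2G''\{Y+\tfrac12\Pi(Y^2)\}+O(\eps^3), \]
with derivatives evaluated at $-\bar\alpha$. Also $\sE=\sE_0+\eps\sE_1+O(\eps^2)$, where $\sE_0$ and $\sE_1$ do not depend on $Y\in\VV$. By (a), $G'=\sE_0$. This gives the expansion, with $c=G''/(2\sE_0)$.

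Since $b/\psi(b)=1-b^2/3+O(b^4)$, we have $S'(\ell)=\bar\alpha/\ell^2+O(\bar\alpha)>0$ and $S''(\ell)=-2\bar\alpha/\ell^3+O(1)<0$ for large $N$. As $a'(\ell)$ and $a''(\ell)$ are positive, $G''=(S''a'-S'a'')/(a')^3<0$.
\end{proof}

We call such a game \emph{critical}, and write its parameters as $(p^*,Q^*,\bar\alpha\one)$. Perturbing $Q^*$ adds an almost arbitrary affine term to the quadratic term in (d).

\begin{lemma}\label{lem:unfold}
For each critical game there is $\nu\in\RR$ with the following property. Let $\mu\in\VV$, let $L:\VV\to\VV$ be linear with trace $\nu$, and put
\begin{equation}\label{eq:W}
W(Y)=-c\,\Pi(Y^2)+LY+\mu .
\end{equation}
Then there are matrices $\Delta_1,\Delta_2$ with zero diagonal, and a tame map $\Phi$, as follows. Let $\sO_\eps$ be the open ball of games with radius $\eps^3$ and centre $(p^*,Q^*+\eps\Delta_1+\eps^2\Delta_2,\bar\alpha\one)$. For a game in $\sO_\eps$, define $\Phi_\eps$ by
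\begin{equation}\label{eq:Phi}
\Psi(A^*+\eps\xi)=A^*+\eps\{(I-J)\sK\xi+N\one\}+\eps^2\Phi_\eps(\xi).
\end{equation}
Then, in $(C^{5/4})^N$, $\Phi(\xi)$ is bounded and $\Phi_\eps(\xi)=\Phi(\xi)+O(\eps)$, uniformly over $\sO_\eps$ and over bounded sets of $\xi\in C_b^N$. Moreover, $\Pi\Phi(\one+Y)=-W(Y)$ for constant $Y\in\VV$.
\end{lemma}

\begin{proof}
Let $\Psi^*$ be the map of the critical game. The thresholds $\sB(A_j,\bar\alpha)$ do not depend on $Q$. So, by linearity of \eqref{eq:star}, replacing $Q^*$ by $Q^*+\Delta$ changes $\Psi^*(A)$ to $\Psi^*(A)+\Delta P(A)$. Here $P_j(A)$ is the vertex value for boundary data $b_j$ on ray $j$ and zero on the other rays.

For constant $A$, we have $P_j=b_j/(\psi(b_j)\sE)$. Hence $P(A^*)=P_0\one$ with $P_0>0$, and $DP(A^*)(\one+Y)=d_0\one+d_1Y$ for $Y\in\VV$. Here $d_1\ne0$, because $b/\psi(b)$ has a strictly negative derivative for $b>0$.

Take $\Delta_1=\Delta_0+r_0(J-I)$, where $r_0=N/((N-1)P_0)$ and $\Delta_0$ has zero diagonal and zero row sums. Then $\Delta_1P(A^*)=N\one$. Taylor's theorem gives the stated estimates, with
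\[ \Phi(\xi)=\tfrac12D^2\Psi^*(A^*)(\xi,\xi)+\Delta_1DP(A^*)\xi+P_0\Delta_2\one , \]
and $\Phi$ is tame by (T1). By Proposition~\ref{prop:crit}(d),
\[ \Pi\Phi(\one+Y)=c\,\Pi(Y^2)+(\nu_0-r_0d_1)Y+d_1\Pi\Delta_0Y+P_0\Pi\Delta_2\one . \]
Choose $\Delta_2$ with row sums $-\mu/P_0$, and put $\nu=-(N-1)(\nu_0-r_0d_1)$.

It remains to show that every traceless map $L_0:\VV\to\VV$ has the form $\Pi\Delta_0$. Extend $L_0$ to a matrix by setting $L_0\one=0$, and let $d$ be its diagonal, so that $d\in\VV$. Then $\Delta_0=L_0-\one d^\top$ has zero diagonal and zero row sums, and $\Pi\Delta_0=L_0$.
\end{proof}

By \eqref{eq:Phi}, $A=A^*+\eps\xi$ is a fixed point of $\Psi$ if and only if
\begin{equation}\label{eq:xi}
\xi=(I-J)\sK\xi+N\one+\eps f
\end{equation}
with $f=\Phi_\eps(\xi)$. The next lemma turns this into a differential equation. Let $m=\EE[T]$ be the mean of the kernel of $\sK$.

\begin{lemma}\label{lem:ode}
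There is a tame bounded linear operator $\sS$ on $C_b^N$ with the following property. If $f\in C_b^N$, and $Y:\RR\to\VV$ is bounded with $-m\,dY/ds=\eps\Pi f$, then $\xi=\one+Y+\eps\sS f$ solves \eqref{eq:xi}.
\end{lemma}

\begin{proof}
The matrix $I-J$ acts as $1$ on $\VV$ and as $-(N-1)$ on $\one$. In particular, $\xi=\one$ solves \eqref{eq:xi} when $f=0$. We have $(I-\sK)Y=-m\sK'(dY/ds)$, where $\sK'$ has kernel $\mathbb P(T>u)/m$ and multiplier $(1-k(\lambda))/(m\lambda)$.

Consider the function $(1-k(\lambda))^{-1}-(m\lambda)^{-1}-1$ on $\ii\RR$. It is smooth, since $|k|<1$ away from zero and the singularity at zero is removable. It is $O(|\lambda|^{-1})$ at infinity, and its derivative is $O(|\lambda|^{-2})$. So it lies in the Sobolev space $H^1$ and is the transform of an integrable function. Adding the identity to the corresponding convolution gives an operator $\sS_0$ with $(I-\sK)\sS_0=I-\sK'$. Therefore $(I-\sK)(Y+\eps\sS_0\Pi f)=\eps\Pi f$.

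By Proposition~\ref{prop:crit}(c) and Wiener's lemma, $I+(N-1)\sK$ has an inverse $\sS_1$ which is a convolution with a finite measure. Take $\sS=\sS_0\Pi+\sS_1(I-\Pi)$.
\end{proof}

\subsection{Subgame-perfect Nash equilibria with prescribed dynamics}

Let $F$ be a $C^1$ vector field on $\RR^n$. By a \emph{hyperbolic set} we mean a non-empty compact invariant set $\Lambda$ on which $F\ne0$ and on which there is a continuous invariant splitting $\RR^n=E^s\oplus\RR F\oplus E^u$. The linearised flow is required to contract $E^s$ in forward time, and $E^u$ in backward time, at a uniform exponential rate.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a hyperbolic set of $F$, and let $\eta>0$. For infinitely many $N$ there are a non-empty open set of $N$-player games $(p,Q,\alpha)$ and constants $\bar b_1,\dots,\bar b_n,\eps_1,\eps_2>0$ such that every game in the set has the following properties.
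\begin{enumerate}
\item[(i)] There is no square-root SPNE.
\item[(ii)] For every trajectory $\gamma$ of $F$ in $\Lambda$ there is an SPNE with bounded, positive, continuously differentiable thresholds $b_1,\dots,b_N$ such that
\[ \left|\frac{b_i(s)-\bar b_i}{\eps_1}-\gamma_i(\vartheta(\eps_2s))\right|\le2\eta\qquad(s\in\RR,\ 1\le i\le n). \]
Here $\vartheta$ is an increasing bi-Lipschitz map with $\vartheta(0)=0$ and $|\vartheta'-1|\le\eta$ almost everywhere. If $\gamma$ is periodic, then the thresholds can be taken periodic.
\end{enumerate}
\end{theorem}

We need a form of the classical shadowing lemma which allows non-local perturbations and auxiliary unknowns. Let $\Lambda_\eta$ be the closed $\eta$-neighbourhood of $\Lambda$. Let $\sY$ be the set of paths $\RR\to\Lambda_\eta$ with Lipschitz constant at most $1+\max_\Lambda|F|$.

\begin{lemma}\label{lem:shadow}
There is $\delta>0$, depending only on $F$, $\Lambda$ and $\eta$, with the following property. Let $\sU$ be the set of continuous paths in a non-empty compact convex subset of a Euclidean space. Let $g:\sY\times\sU\to C_b^n$ and $\mathcal T:\sY\times\sU\to\sU$ be tame. Suppose that $|g|\le\delta$, and that the paths in the range of $\mathcal T$ have a common Lipschitz constant. Then for every trajectory $\gamma$ in $\Lambda$ there are $(y,u)\in\sY\times\sU$, and $\vartheta$ as in the theorem, such that
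\[ \dot y=F(y)+g(y,u),\qquad u=\mathcal T(y,u),\qquad|y-\gamma\circ\vartheta|\le\eta . \]
If $\gamma$ is periodic, then $(y,u)$ can be taken periodic.
\end{lemma}

\begin{proof}
Let $\pi^s,\pi^c,\pi^u$ be the projections of the splitting along $\gamma$, and let $\Xi(\tau,\tau')$ be the propagator of $\dot e=DF(\gamma)e$. For $f\in L^\infty(\RR;\RR^n)$, define a scalar function $\rho$ by $\rho F(\gamma)=-\pi^cf$, and put
\[ e(\tau)=\int_{-\infty}^\tau\Xi(\tau,\tau')(\pi^sf)(\tau')\,d\tau'-\int_\tau^\infty\Xi(\tau,\tau')(\pi^uf)(\tau')\,d\tau' . \]
Then $\dot e-DF(\gamma)e-\rho F(\gamma)=f$. Moreover $e$, $\dot e$ and $\rho$ are bounded by $C\|f\|_\infty$, with $C$ independent of $\gamma$.

Suppose $\|f\|_\infty\le\eps_0$. Let $\vartheta$ be the inverse of $\tau\mapsto\int_0^\tau(1+\rho)$, and let $y=(\gamma+e)\circ\vartheta$. If $\eps_0$ is small, then $|\rho|\le\frac12$, $y\in\sY$, and the required bounds on $\vartheta'$ and $y-\gamma\circ\vartheta$ hold. Let $\tilde u$ range over the paths in $\sU$ whose Lipschitz constant is at most twice the common constant for $\mathcal T$. Put $u=\tilde u\circ\vartheta$ and
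\begin{align*}
f^+&=(1+\rho)\{F(\gamma+e)-F(\gamma)+g(y,u)\circ\vartheta^{-1}\}-DF(\gamma)e,\\
\tilde u^+&=\mathcal T(y,u)\circ\vartheta^{-1}.
\end{align*}
Then $\|f^+\|_\infty\le o(\eps_0)+2\delta$. This is at most $\eps_0$ if $\eps_0$ is small and $\delta=\eps_0/4$.

Give $f$ the weak-$*$ topology and $\tilde u$ the locally uniform topology. Then $(f,\tilde u)\mapsto(f^+,\tilde u^+)$ maps a compact, convex, metrisable set into itself. It is continuous, because weak-$*$ convergence of $f$ gives weak-$*$ convergence of $\rho$ and locally uniform convergence of $e$, $\vartheta$ and $\vartheta^{-1}$. The Schauder--Tychonoff theorem gives a fixed point. At the fixed point, $\dot\gamma+\dot e=(1+\rho)\{F(\gamma+e)+g\circ\vartheta^{-1}\}$, which is the required equation after the time change. If $\gamma$ is periodic, restrict to pairs $(f,\tilde u)$ with the same period. This set is preserved, because $g$ and $\mathcal T$ commute with translations.
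\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $F\ne0$ on $\Lambda_\eta$. Take $\delta\le1$ from Lemma~\ref{lem:shadow}. The main constants below are chosen in the order $K_1$, $N$, $K_2$, $\eps$.

\emph{Step 1: a quadratic vector field with no zeros in a polytope.} Let $\iota(y)=(y^{\mathbf a})_{1\le|\mathbf a|\le d}\in\RR^{n'}$ be the vector of monomials of degree at most $d$, listed with $y_1,\dots,y_n$ first. By the Weierstrass theorem, there are $d\ge2$ and an affine map $F_1:\RR^{n'}\to\RR^n$ such that $|F_1\circ\iota-F|\le\delta/3$ and $F_1\circ\iota\ne0$ on $\Lambda_\eta$.

Suppose that $\iota(y)$ is a convex combination, with positive weights, of points $\iota(y^{(j)})$. The same combination of the numbers $|y^{(j)}-y|^2$ is then zero, so $y^{(j)}=y$ for all $j$. Thus the convex hull of $\iota(\Lambda_\eta)$ meets $\iota(\RR^n)$ only in $\iota(\Lambda_\eta)$. By compactness, there is a compact convex polytope $\sP$, containing $\iota(\Lambda_\eta)$ in its interior, such that $F_1\ne0$ on $\sP\cap\iota(\RR^n)$.

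For each $\mathbf a$ with $|\mathbf a|\ge2$, fix a factorisation $y^{\mathbf a}=y^{\mathbf a'}y_j$. Define a quadratic vector field $\widehat F$ on $\RR^{n'}$ whose first $n$ components are $F_1(X)$ and whose other components are
\[ \widehat F_{\mathbf a}(X)=-K_1(X_{\mathbf a}-X_{\mathbf a'}X_j). \]
Its zeros lie in $\iota(\RR^n)$, so it has none in $\sP$.

Let $y\in\sY$, and let $g_1$ be a continuous path in $\RR^{n'}$ with $|g_1|\le\delta/3$. Define $X=X(y,g_1)$ as follows. Its first $n$ coordinates are $y$. The others are, by induction on $|\mathbf a|$, the bounded solutions of
\begin{equation}\label{eq:X}
\dot X_{\mathbf a}=\widehat F_{\mathbf a}(X)+g_{1,\mathbf a}.
\end{equation}
The errors $e_{\mathbf a}=X_{\mathbf a}-y^{\mathbf a}$ satisfy $\dot e_{\mathbf a}=-K_1(e_{\mathbf a}-e_{\mathbf a'}y_j)+O(1)$, so by induction $X=\iota(y)+O(1/K_1)$. Fix $K_1$ so large that all these paths stay in one compact subset of the interior of $\sP$, and
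\begin{equation}\label{eq:close}
|F_1(X)-F(y)|\le2\delta/3 .
\end{equation}

\emph{Step 2: embedding in the family \eqref{eq:W}.} Take an interior point $X^0$ of $\sP$, and write $\sP=\{X:l_j(X-X^0)\ge-1\text{ for all }j\}$ with finitely many linear forms $l_j$. Make a list $U_1,\dots,U_N$ of linear forms on $\RR^{n'}$, consisting of:
\begin{enumerate}
\item the forms $\pm\delta_0X_{\mathbf a}$ and $\pm\delta_0(X_{\mathbf a}+X_{\mathbf b})$, beginning with $\delta_0X_1,\dots,\delta_0X_n$;
\item the forms $l_j$;
\item $j_0$ copies of $-j_0^{-1}\sum_jl_j$;
\item at least one copy of the zero form.
\end{enumerate}
Take $\delta_0$ small and $j_0$ large, so that the forms in 1 and 3 exceed $-1$ on $\sP-X^0$. By adding zero forms, we can take $N$ to be any sufficiently large integer given by Proposition~\ref{prop:crit}. Fix such an $N\ge n'+3$ and its critical game.

The forms sum to zero, so they define an injective map $U:\RR^{n'}\to\VV$. Let
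\[ \Sigma=\{Y\in\VV:Y_i\ge-1\text{ for all }i\}. \]
Then $U(X-X^0)\in\Sigma$ if and only if $X\in\sP$, and all the inequalities are strict when $X$ is interior.

The triples $(1,U_i,U_i^2)$ span the direct sum of the spaces of constants, linear forms and quadratic forms. This follows by taking sums and differences of the triples from 1 and 4. Hence there is a linear map $V:\RR^N\to\RR^{n'}$ such that $V\one=0$, $VU=I$, and $-cV((UX)^2)$ is the homogeneous quadratic part of $\widehat F(X)$.

Let $\WW=\VV\cap\ker V$, which has dimension at least two. Every $Y\in\VV$ can be written uniquely as $Y=U(X-X^0)+\zeta$ with $\zeta\in\WW$. Put
\[ \mu=U\widehat F(X^0),\qquad LY=U\,D\widehat F(X^0)(X-X^0)+L_2\zeta . \]
Here $L_2$ is diagonal in a fixed basis of $\WW$, with all entries at least $K_2$ in absolute value. By using entries of both signs we can arrange that $L$ has trace $\nu$, whatever the value of $K_2$. The field \eqref{eq:W} becomes
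\begin{equation}\label{eq:split}
W(Y)=U\{\widehat F(X)+E_1(Y)\}+L_2\zeta+E_2(Y),
\end{equation}
where
\[ E_1=-cV\{Y^2-(Y-\zeta)^2\},\qquad E_2=-c(I-UV)\Pi(Y^2)\in\WW . \]
Neither term depends on $K_2$, and $E_1=O(|\zeta|)$ on $\Sigma$.

Let $M_1=1+\max_\Sigma|E_2|$. For a continuous path $g_2$ in $\WW$ with $|g_2|\le M_1$, let $\zeta(g_2)$ be the bounded solution of $\dot\zeta=L_2\zeta+g_2$. It is $O(1/K_2)$. Fix $K_2$ so large that both of the following hold.
\begin{enumerate}
\item[(A)] All the paths $Y=U(X(y,g_1)-X^0)+\zeta(g_2)$ lie in one compact subset of the relative interior of $\Sigma$, and satisfy $|E_1(Y)|\le\delta/6$ and $|\zeta|\le\delta_0\eta/2$.
\item[(B)] $W$ has no zero in $\Sigma$.
\end{enumerate}
To see that (B) can be achieved, note that by \eqref{eq:split} a zero in $\Sigma$ has $\zeta=O(1/K_2)$ and $\widehat F(X)=O(1/K_2)$. A limit of such zeros as $K_2\to\infty$ would give a zero of $\widehat F$ in $\sP$.

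Apply Lemma~\ref{lem:unfold} to $W$. We show that $\sO_\eps$ is the required set when $\eps$ is small.

\emph{Step 3: proof of (i).} Suppose that, along a sequence $\eps\to0$, some game in $\sO_\eps$ has a square-root SPNE. By Lemma~\ref{lem:necN}, compactness and Proposition~\ref{prop:crit}(b), its thresholds tend to $\ell\one$. Its vertex payoffs $A=A^*+x$ are therefore a constant fixed point of $\Psi$, with $x\to0$ and $x_i\ge\bar\alpha-\alpha_i\ge-\eps^3$.

Taylor's theorem gives $x=(I-J)x+O(|x|^2+\eps)$, that is, $\sum_ix_i=O(|x|^2+\eps)$. Since $\sum_i|x_i|\le\sum_ix_i+2N\eps^3$, it follows that $x=O(\eps)$. For the bounded constants $\xi=x/\eps$, equation \eqref{eq:xi} reads $J\xi=N\one+\eps\Phi_\eps(\xi)$. Hence $\Pi\Phi_\eps(\xi)=0$, and any limit point of $\xi$ has the form $\one+Y$ with $Y\in\Sigma$. In the limit $W(Y)=0$, which contradicts (B).

\emph{Step 4: proof of (ii).} We apply Lemma~\ref{lem:shadow} in the slow time $r=\eps s/m$. Dots denote derivatives in $r$, while $\sS$ and $\Phi_\eps$ act on paths regarded as functions of $s$.

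Let $M_2$ bound $|\Phi_\eps(\xi)|$ for all small $\eps$ and all paths $\xi$ with entries in $[0,N+1]$. Let $\sU$ be the set of continuous paths $u=(g_1,g_2,f)$ in $\RR^{n'}\times\WW\times\RR^N$ with $|g_1|\le\delta/3$, $|g_2|\le M_1$ and $|f|\le M_2$. Given $(y,u)\in\sY\times\sU$, form $X$, $\zeta$ and $Y$ as in (A), and put $\xi=\one+Y+\eps\sS f$. By (A), for small $\eps$ the entries of $\xi$ lie in $[\delta_1,N+1]$, where $\delta_1>0$ does not depend on $\eps$.

Define $\mathcal T(y,u)=(g_1^+,g_2^+,f^+)$ by
\begin{equation}\label{eq:T}
f^+=\Phi_\eps(\xi),\qquad-\Pi f^+=U\{\widehat F(X)+g_1^+\}+L_2\zeta+g_2^+,\qquad g_2^+\in\WW .
\end{equation}
Also define
\[ g(y,u)=F_1(X)-F(y)+(g_{1,1},\dots,g_{1,n}). \]
Both maps are tame, and $|g|\le\delta$ by \eqref{eq:close}.

The paths $X$, $\zeta$ and $Y$ are Lipschitz in $r$, with constants independent of $y$, $u$ and $\eps$. By (T3) and Lemma~\ref{lem:unfold}, $-\Pi f^+=W(Y)+o(1)$ as $\eps\to0$, uniformly in time, in $(y,u)$ and over $\sO_\eps$. Comparing \eqref{eq:T} with \eqref{eq:split} gives $g_1^+=E_1(Y)+o(1)$ and $g_2^+=E_2(Y)+o(1)$. So $\mathcal T$ takes values in $\sU$ for small $\eps$. For fixed $\eps$ its range is uniformly Lipschitz, because $\Phi_\eps(\xi)$ is bounded in $(C^{5/4})^N$.

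Lemma~\ref{lem:shadow} now provides $(y,u)$ and $\vartheta$. The equation for $y$, together with \eqref{eq:X}, says that $\dot X=\widehat F(X)+g_1$. Since $u=\mathcal T(y,u)$, \eqref{eq:T} gives $\dot Y=-\Pi f$ and $f=\Phi_\eps(\xi)$. By Lemma~\ref{lem:ode}, $A=A^*+\eps\xi$ is a fixed point of $\Psi$. Moreover $A_i+\alpha_i\ge\eps\delta_1-\eps^3>0$. By Theorem~\ref{thm:verN}, the thresholds $b_i=\sB(A_i,\alpha_i)$ form an SPNE. They are periodic if $(y,u)$ is.

Finally, Taylor's theorem for $\sB$ and (T3) give, uniformly,
\[ b_i=\ell+\frac{\eps}{a'(\ell)}\{1+Y_i+o(1)\}. \]
For $i\le n$ we have $Y_i=\delta_0(y_i-X^0_i)+\zeta_i$. So the estimate in (ii) holds with
\[ \bar b_i=\ell+\frac{\eps(1-\delta_0X_i^0)}{a'(\ell)},\qquad\eps_1=\frac{\eps\delta_0}{a'(\ell)},\qquad\eps_2=\frac\eps m. \qedhere \]
\end{proof}

\begin{remark}
Suppose that stopping at the vertex is not allowed, as in \cite[Section 3.1]{HL}. Then (i) excludes every SPNE in which each Player $i$ stops when $Z$ enters a fixed closed subset of her ray. Indeed, as in Lemma~\ref{lem:nec}, such a set is non-empty and lies in $[\alpha_i/2,\infty)$. It has no gaps above its minimum, because there $\sL(z-\alpha_i)<0$ and stopping at once is strictly better. So it is a half-line. We make no claim about randomised or history-dependent equilibria.
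\end{remark}

\subsection{An example with a horseshoe}

Fix a smooth unimodal function $\varpi\ge0$ with compact support in $(0,1)$ and with maximum $1$.

\begin{corollary}
For infinitely many $N$ there is a non-empty open set of $N$-player games which have no square-root SPNE and which have the following property. For every sequence $\sigma\in\{-1,1\}^{\mathbb Z}$ there is a threshold SPNE with
\[ \Big|\frac{b_1(s)-\bar b_1}{\eps_1}-\sum_j\sigma_j\varpi(\vartheta(\eps_2s)-j)\Big|\le\frac1{10}\qquad(s\in\RR), \]
in the notation of Theorem~\ref{thm:main}. It is periodic if $\sigma$ is periodic. In particular, each of these games has a continuum of threshold SPNE, infinitely many of which are periodic.
\end{corollary}

\begin{proof}
The suspension of Smale's horseshoe \cite{Sm} is a flow on a solid torus in $\RR^3$. It has a hyperbolic set on which it is the unit-time suspension of the shift on $\{-1,1\}^{\mathbb Z}$. The points of this set whose phase lies in the support of $\varpi$ form two disjoint compact sets, one for each current symbol. So there is a smooth function $\chi$ on $\RR^3$ which equals $\sum_j\sigma_j\varpi(\tau-j)$ at time $\tau$ along the trajectory with itinerary $\sigma$.

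Adjoin a first coordinate $y_1$ with $\frac{d}{d\tau}(y_1-\chi)=-(y_1-\chi)$. The graph of $\chi$ over the hyperbolic set is a hyperbolic set in $\RR^4$. Apply Theorem~\ref{thm:main} with $\eta=1/20$.

The sequence $(\sigma_j)_{j\ge0}$ can be recovered from the threshold on $s\ge0$. To do so, record the sign of $(b_1-\bar b_1)/\eps_1$ each time its absolute value reaches $3/4$ after having been below $1/4$. Hence different such sequences give different equilibria.
\end{proof}

\begin{remark}
Our construction does not identify the least number of players for which threshold equilibria can exist without a square-root one. In particular, we do not know whether the two-player examples of non-existence in \cite{HL} have equilibria with time-dependent thresholds.
\end{remark}

\end{document}
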